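# The best-case capacity of an uncertain channel: an approximation dichotomy for symmetric perturbation sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the capacity of a discrete memoryless channel can be when its transition matrix depends affinely on a perturbation from a centrally symmetric convex set. The largest capacity lies between the nominal capacity and twice the nominal capacity plus two bits. We ask when the factor 2 can be improved. For well-bounded families of sets with efficient linear optimization, there are only two outcomes. If linear images of the sets approximate only cubes of polylogarithmic dimension, then factor $1+\epsilon$ with additive error $\epsilon$ is attainable in quasi-polynomial time. Otherwise no quasi-polynomial algorithm improves the factor 2, assuming that 3SAT needs circuits of size $\exp(n^{\Omega(1)})$. For the box, the factor 2 is optimal in polynomial time unless P = NP. For the Euclidean ball we give a polynomial-time scheme with exponent $\mathcal O(1/\epsilon^2)$, and this order is optimal under Gap-ETH.

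## 1 Introduction

A discrete memoryless channel with $N$ inputs and $M$ outputs is described by a row-stochastic matrix $Q\in\mathbb R^{N\times M}$. The highest rate of reliable communication over it is

$$
C(Q)=\max_{p\in\Delta_N} I(p,Q),\qquad I(p,Q)=\sum_{n,m}p_nQ_{nm}\log\frac{Q_{nm}}{\sum_l p_lQ_{lm}}. \tag{CC}
$$

This is a concave maximization, which the Arimoto–Blahut algorithm [2, 6] solves to accuracy $\epsilon$ in $\mathcal O(\log N/\epsilon)$ iterations.

Transition probabilities are seldom known exactly. Postek and Ben-Tal [18] model their uncertainty in the manner of robust optimization [4]:

$$
Q(\xi)=Q^0+\sum_{s=1}^S\xi_sQ^s,\qquad \xi\in\mathcal B,
$$

where $\mathcal B$ is, for example, a box, a Euclidean ball or a simplex. They compute the worst-case capacity $\min_{\xi}C(Q(\xi))$, and one saddle-point method serves for all three shapes. We ask about the other end of the capacity range. For an uncertainty level $0<\Gamma\le1$, the *best-case capacity* is

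$$
\overline C=\max_{\xi\in\Gamma\mathcal B}\ \max_{p\in\Delta_N} I(p,Q(\xi)). \tag{B-CC}
$$

This number tells how much rate a robust design may give up. When the channel is an unwanted leak whose size is measured by capacity [8], it is (B-CC) that describes the worst case. The problem is a convex maximization in $\xi$, and we show that its difficulty is decided by the shape of $\mathcal B$.

We know of no earlier study of the approximability of (B-CC). Exact maximization of mutual information under prescribed marginals is strongly NP-hard [13]. The closest algorithms are those of Barman [3] and of Brandão and Harrow [7], who use Maurey's sampling argument [17] for bilinear problems and operator norms. We borrow this idea. A connection between Banach space geometry and approximability is developed for quadratic forms in [5]. For (B-CC), the geometry determines the exact approximation threshold.

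Our results, all for centrally symmetric $\mathcal B$, are the following.

- The nominal capacity estimates $\overline C$ within a factor $1+\Gamma$, up to an additive constant. For the box, every smaller factor is NP-hard to attain.
- For every well-bounded family of sets with efficient linear optimization, the threshold in quasi-polynomial time is either $1$ or $1+\Gamma$, assuming a circuit lower bound for 3SAT. One geometric parameter decides which.
- For the Euclidean ball, factor $1+\epsilon$ with additive error $\epsilon$ is attained by solving $(NM)^{\mathcal O(1/\epsilon^2)}$ problems (CC). Under Gap-ETH the order of the exponent cannot be improved.
- For the box, the minimax regret in the choice of the input distribution has no polynomial-time constant-factor approximation unless P = NP.

Section 2 states the dichotomy and its special cases. Section 3 gives the algorithm, and Section 4 constructs the hard instances. Appendix A contains the remaining proofs, and Appendix B states the results quoted from the literature.

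**Notation.** Logarithms are natural, $\Delta_N$ is the probability simplex, $h$ is the binary entropy and $D(\cdot\|\cdot)$ is the relative entropy. We write $C_0=C(Q^0)$ and $\|w\|_*=\max_{\xi\in\mathcal B}\langle w,\xi\rangle$. The level $\Gamma$ is a fixed rational number. An instance consists of the rational matrices $Q^0,\dots,Q^S$, and $\mathcal L$ is its length. Quasi-polynomial time means time $\exp((\log\mathcal L)^{\mathcal O(1)})$.

## 2 The best-case capacity problem

### 2.1 Comparison with the nominal channel

The function $C(Q(\xi))$ is convex, so over a simplex it suffices to examine the vertices. We study the following setting, which covers the other two sets of [18].

**Assumption 1.** The set $\mathcal B=-\mathcal B$ is compact and convex with nonempty interior, and $Q(\xi)$ is row-stochastic for every $\xi\in\mathcal B$.

**Definition 1.** An algorithm has *guarantee* $(\alpha,\beta)$ if it always returns a number $\widehat C$ with $\widehat C\le\overline C\le\alpha\widehat C+\beta$.

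We shall use the standard inequality

$$
I(p,tQ+(1-t)Q')\ge tI(p,Q)+(1-t)I(p,Q')-h(t). \tag{1}
$$

It holds because telling the receiver which channel was used adds at most $h(t)$ to the mutual information. The reflection argument of Alicki and Fannes [1] now gives a first estimate.

**Proposition 1.** *Under Assumption 1, $C_0\le\overline C\le(1+\Gamma)(C_0+\log2)$.*

**Proof.** The lower bound holds because $0\in\mathcal B$. For $\xi\in\mathcal B$ we have

$$
Q^0=\tfrac1{1+\Gamma}Q(\Gamma\xi)+\tfrac{\Gamma}{1+\Gamma}Q(-\xi).
$$

By (1), $C_0\ge I(p,Q(\Gamma\xi))/(1+\Gamma)-\log2$ for every $p$. ∎

Thus ignoring the uncertainty gives the guarantee $(1+\Gamma,2)$ in polynomial time.

### 2.2 The dichotomy

**Definition 2.** For $0<\eta\le1$, let $d_\eta(\mathcal B)$ be the largest $d$ for which some linear map $T:\mathbb R^S\to\mathbb R^d$ satisfies

$$
[-\eta,\eta]^d\subseteq T\mathcal B\subseteq[-1,1]^d. \tag{2}
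$$

We call $d(\mathcal B)=d_{1/2}(\mathcal B)$ the *cube dimension* of $\mathcal B$.

This is a form of the shattering dimension [16], and $1\le d_\eta\le S$. Comparing support functions shows that (2) is equivalent to the following conditions on the rows $w_i$ of $T$:

$$
\|w_i\|_*\le1\ \text{ for all } i,\qquad \Big\|\sum_i c_iw_i\Big\|_*\ge\eta\|c\|_1\ \text{ for all }c\in\mathbb R^d. \tag{3}
$$

Call a family of symmetric convex bodies $\mathcal B_S\subset\mathbb R^S$, $S=1,2,\dots$, *tractable* if it has two properties:

- it is well-bounded, meaning that $\mathcal B_S$ lies between the centered Euclidean balls of radii $2^{-\mathrm{poly}(S)}$ and $2^{\mathrm{poly}(S)}$;
- a point of $\mathcal B_S$ maximizing a given linear function to a prescribed accuracy can be found in polynomial time.

The negative half of the dichotomy uses a weak nonuniform version of the exponential time hypothesis.

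**(H)** For some $c>0$ and all large $\ell$, deciding 3SAT on formulas of length $\ell$ requires circuits of size at least $\exp(\ell^c)$.

**Theorem 1.** *Consider (B-CC) under Assumption 1 for a tractable family $(\mathcal B_S)$.*

*(i) If $d(\mathcal B_S)\le(\log S)^{\mathcal O(1)}$, then for every fixed $\epsilon>0$ the guarantee $(1+\epsilon,\epsilon)$ is attainable in quasi-polynomial time. If $d(\mathcal B_S)$ is bounded, it is attainable in polynomial time.*

*(ii) If $d(\mathcal B_S)$ has no polylogarithmic bound and (H) holds, then no quasi-polynomial algorithm has a guarantee $(\alpha,\beta)$ with constants $\alpha<1+\Gamma$ and $\beta$.*

Part (i) is proved in Section 3.2 and part (ii) in Section 4.3. Both rest on the next lemma. With independent uniform signs $\sigma_i$, put

$$
\rho_k=\max_{\|w_1\|_*,\dots,\|w_k\|_*\le1}\ \mathbb E\,\Big\|\frac1k\sum_{i=1}^k\sigma_iw_i\Big\|_*.
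$$

**Lemma 1.** *(a) For all $\eta,\eta'\in(0,1]$ we have $d_{\eta\eta'}+1\le(d_\eta+1)(d_{\eta'}+1)$.*

*(b) There is an absolute constant $K$ such that $\rho_k\le\delta$ whenever $0<\delta\le1/2$ and $k\ge(d(\mathcal B)+1)^{K\log(1/\delta)}$.*

**Proof.** See Appendix A.1. ∎

Part (a) is the reason why no intermediate threshold occurs. A set that has a large, rough cube as an image also has an almost exact cube of polynomially related dimension as an image.

### 2.3 Special cases

#### 2.3.1 The box

Here $d(\mathcal B)=S$, and (H) is not needed.

**Theorem 2.** *For $\mathcal B=[-1,1]^S$, no polynomial-time algorithm has a guarantee $(\alpha,\beta)$ with constants $\alpha<1+\Gamma$ and $\beta$, unless P = NP.*

The additive term in Definition 1 cannot be dropped, because very small capacities are much harder to estimate.

**Proposition 2.** *Let $\mathcal B=[-1,1]^S$, $\Gamma=1$ and $N=2$. For every $\epsilon\in(0,1)$, attaining the guarantee $(M^{1-\epsilon},0)$ is NP-hard.*

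**Proof.** See Appendix A.2. ∎

#### 2.3.2 The Euclidean ball

**Theorem 3.** *Let $\mathcal B$ be the Euclidean unit ball and let Assumption 1 hold.*

*(i) For $0<\epsilon\le1$, the guarantee $(1+\epsilon,\epsilon)$ is attainable in time $(2NM)^{\mathcal O(1/\epsilon^2)}\mathrm{poly}(\mathcal L)$.*

*(ii) It is not attainable in time $\mathrm{poly}(\mathcal L,1/\epsilon)$ unless P = NP. Under Gap-ETH it is not attainable in time $F(\epsilon)\mathcal L^{o(1/\epsilon^2)}$ for any function $F$.*

Part (i) is proved in Section 3.2 and part (ii) in Appendix A.3.

#### 2.3.3 Sets between the ball and the box

By (3), $\rho_{d(\mathcal B)}\ge1/2$. This gives the upper bounds on $d(\mathcal B)$ in the next two examples, and coordinate projections give the lower bounds.

Let $\mathcal B$ be the $\ell_r$-ball with $2\le r<\infty$, and let $r'$ be the conjugate exponent. In each coordinate $s$,

$$
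\mathbb E\Big|\sum_i\sigma_iw_{is}\Big|^{r'}\le\Big(\sum_iw_{is}^2\Big)^{r'/2}\le\sum_i|w_{is}|^{r'}.
$$

Hence $\rho_k\le k^{-1/r}$ and $d(\mathcal B)=\min\{S,\lfloor2^r\rfloor\}$.

Next let $\mathcal B=\{\xi:\|\xi\|_\infty\le1,\ \|\xi\|_2\le\Omega\}$ with $\Omega\ge1$. Then $\|w\|_2\le\|w\|_*\le\Omega\|w\|_2$, so $\rho_k\le\Omega/\sqrt k$ and $d(\mathcal B)=\min\{S,\lfloor4\Omega^2\rfloor\}$.

For fixed rational $r$ or $\Omega$, Theorem 1 therefore gives a polynomial-time scheme.

## 3 An enumeration algorithm for (B-CC)

### 3.1 Introduction

Replacing each $Q^s$ by $\Gamma Q^s$, we assume in this section that $\Gamma=1$. Both $Q(\xi)$ and $Q(-\xi)$ are nonnegative, so $|Q_{nm}(\xi)-Q^0_{nm}|\le Q^0_{nm}$ on $\mathcal B$. An entry with $Q^0_{nm}=0$ therefore vanishes identically. For the other entries, the vectors

$$
w_{nm}=(Q^1_{nm},\dots,Q^S_{nm})/Q^0_{nm}
$$

satisfy $\|w_{nm}\|_*\le1$. Let $\mathcal W$ be the set of all vectors $\pm w_{nm}$.

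The algorithm guesses the gradient of the mutual information near an optimal point by averaging a few elements of $\mathcal W$. The coefficients of this gradient are information densities, which are unbounded. The next lemma bounds their mean absolute value without reference to the alphabet sizes or the smallest transition probability.

**Lemma 2.** *For every $0<t\le1$ there are $\zeta\in\mathcal B$, $L\ge0$ and $g\in L\operatorname{conv}\mathcal W$ such that*

$$
C(Q(\xi))\ge(1-t)\overline C-h(t)+\langle g,\xi-\zeta\rangle\quad\text{for all }\xi\in\mathcal B, \tag{4}
$$

$$
L\le C_0+\log(2+2/t),\qquad L\le2(C_0+\log2)+\|g\|_*. \tag{5}
$$

**Proof.** Let $(p,\xi^*)$ solve (B-CC) and put $\zeta=(1-t)\xi^*$. Then $Q(\zeta)\ge tQ^0$ entrywise, and (1) gives $I(p,Q(\zeta))\ge(1-t)\overline C-h(t)$.

All sums below run over pairs with $p_nQ^0_{nm}>0$. Let $q$ and $q^0$ be the output distributions of $Q(\zeta)$ and $Q^0$ under $p$. Define

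$$
\imath_{nm}=\log\frac{Q_{nm}(\zeta)}{q_m},\qquad \psi(\xi)=\sum_{n,m}p_nQ_{nm}(\xi)\,\imath_{nm}.
$$

For each $m$, the numbers $p_ne^{\imath_{nm}}$ form the posterior distribution of the input under $Q(\zeta)$. The difference $I(p,Q(\xi))-\psi(\xi)$ is the average relative entropy between the posteriors under $Q(\xi)$ and $Q(\zeta)$. It is nonnegative and vanishes at $\zeta$. This proves (4), with $g$ the gradient of the affine function $\psi$.

Let $\mathbb E_0$ denote expectation under the weights $p_nQ^0_{nm}$. Then $g=\mathbb E_0[\imath\, w]$, so $g\in L\operatorname{conv}\mathcal W$ for $L=\mathbb E_0|\imath|$. By Jensen's inequality,

$$
\mathbb E_0\imath^+\le\mathbb E_0\log(1+e^{\imath})\le I(p,Q^0)+\log\sum_{n,m}p_nq^0_m(1+e^{\imath_{nm}})\le C_0+\log2,
$$

$$
\mathbb E_0\imath^-\le\log(1+\mathbb E_0e^{-\imath})=\log\Big(1+\sum_{n,m}p_nq_m\frac{Q^0_{nm}}{Q_{nm}(\zeta)}\Big)\le\log(1+1/t).
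$$

Adding these gives the first bound in (5). For the second, write $L=2\mathbb E_0\imath^+-\psi(0)$ and note that $\psi(0)=\psi(\zeta)-\langle g,\zeta\rangle\ge-\|g\|_*$. ∎

### 3.2 The algorithm and its accuracy

The algorithm has one parameter, an integer $k\ge1$.

1. Form the average $\bar w$ of every $k$-tuple of elements of $\mathcal W$.
2. For each average, find a maximizer of $\langle\bar w,\xi\rangle$ over $\mathcal B$. These points and $\xi=0$ are the *candidates*.
3. Solve (CC) at each candidate and return the largest value, $\widehat C_k$.

There are at most $(2NM)^k+1$ candidates, and $C_0\le\widehat C_k\le\overline C$.

**Proposition 3.** *Let Assumption 1 hold.*

*(a) If $\rho_k\le\delta\le1$, then $\overline C-\widehat C_k\le\delta\,\big(6C_0+5\log(1/\delta)+8\big)$.*

*(b) If $\mathcal B$ is the Euclidean ball, then $\overline C-\widehat C_k\le10(1+C_0)/\sqrt k$.*

**Proof.** We apply Lemma 2 with $t=\delta$ in (a) and $t=1/k$ in (b). Put $b=2(C_0+\log2)$, so that $\overline C\le b$, and recall that $h(t)\le t+t\log(1/t)$. If $g=0$, both claims follow directly from (4). Otherwise let $\bar w$ be the average of $k$ independent samples from a distribution on $\mathcal W$ with mean $g/L$.

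(a) Symmetrization gives $\mathbb E\|L\bar w-g\|_*\le2L\delta$. Fix an outcome satisfying this bound, and let $\xi$ be its candidate. Since $\langle\bar w,\xi-\zeta\rangle\ge0$,

$$
\langle g,\xi-\zeta\rangle\ge\langle g-L\bar w,\xi-\zeta\rangle\ge-4L\delta.
$$

By (4) and (5),

$$
\overline C-\widehat C_k\le\delta b+h(\delta)+4\delta\big(C_0+\log(4/\delta)\big).
$$

The claim follows because $1+10\log2<8$.

(b) Let $G=\|g\|_2$, so that $G\le L$. Since $\mathbb E\|L\bar w-g\|_2^2\le L^2/k$, some outcome has $\tau:=\|L\bar w-g\|_2\le L/\sqrt k$. We claim that some candidate satisfies

$$
G-\langle g,\xi\rangle\le\min\{G,\tau^2/G\}.
$$

If $\tau\ge G$, take $\xi=0$. If $\tau<G$, the angle $\vartheta$ between $g$ and $\bar w$ is acute and $\sin\vartheta\le\tau/G$. The candidate $\bar w/\|\bar w\|_2$ then works, because $1-\cos\vartheta\le\sin^2\vartheta$.

By the second bound in (5), $\tau^2\le2(b^2+G^2)/k$. Hence

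$$
\min\{G,\tau^2/G\}\le\min\Big\{G,\frac{2b^2}{kG}\Big\}+\frac{2G}k\le b\sqrt{2/k}+\frac{2L}k.
$$

Now use $\langle g,\zeta\rangle\le G$ and $L\le C_0+\log(4k)$ in (4):

$$
\overline C-\widehat C_k\le\frac{(1+\sqrt2)\,b}{\sqrt k}+\frac{2C_0+4+3\log k}{k}.
$$

Each term is at most $5(1+C_0)/\sqrt k$. ∎

Steps 2 and 3 need not be exact. An error $\epsilon'$ in the linear maximization, or in rounding $\bar w/\|\bar w\|_2$ to a rational point of the ball, costs at most $L\epsilon'$. Capacities can be approximated from below by the Arimoto–Blahut algorithm. Part (b) thus proves Theorem 3(i).

By part (a) and Lemma 1(b), the guarantee $(1+\epsilon,\epsilon)$ is reached for $0<\epsilon\le 1$ with

$$
k=(d(\mathcal B)+1)^{\mathcal O(\log(2/\epsilon))}.
$$

This proves Theorem 1(i).

**Remark 1.** The proofs of Propositions 1 and 3 never change the input distribution. Both remain valid if all capacities are taken under a fixed average cost constraint, as in [18].

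## 4 Hard instances

### 4.1 Uncertain erasure channels

Let $A_1,\dots,A_R$ be finite sets of vectors $a$ with $\|a\|_*\le1$, such that $0\in A_r=-A_r$. Consider the channel whose inputs are the pairs $(r,a)$ with $a\in A_r$. Input $(r,a)$ produces the output $r$ with probability $(1+\langle a,\xi\rangle)/2$, and an erasure otherwise. Assumption 1 holds for this channel. Put

$$
y_r=\max_{a\in A_r}\langle a,\xi\rangle\in[0,1],\qquad \bar y=\frac1R\sum_ry_r.
$$

**Lemma 3.** *This channel has $C_0=\frac12\log R$. For every $\xi\in\mathcal B$ and every positive $\pi\in\Delta_R$,*

$$
(1+\bar y)\,C_0\le C(Q(\xi))\le\max_r\Big\{\frac{1+y_r}2\log\frac1{\pi_r}+y_r^2\Big\}. \tag{6}
$$

**Proof.** Choose $r$ uniformly and send it with a maximizing $a$. The output identifies the input with probability $(1+\bar y)/2$, so the mutual information is at least $\frac12(1+\bar y)\log R$.

For the upper bound, recall that $C(Q)\le\max_nD(Q_n\|q)$ for every output distribution $q$, where $Q_n$ is the $n$-th row. Give the erasure mass $1/2$ and the output $r$ mass $\pi_r/2$. With $x=\langle a,\xi\rangle$, the divergence of row $(r,a)$ is

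$$
\frac{1+x}2\log\frac{1+x}{\pi_r}+\frac{1-x}2\log(1-x)\le\frac{1+x}2\log\frac1{\pi_r}+x^2,
$$

and $|x|\le y_r$. For $\xi=0$ and uniform $\pi$, both bounds equal $\frac12\log R$. ∎

The uniform distribution on the inputs $(r,0)$ achieves the rate $C_0$ for every $\xi$. So the worst-case capacity of these channels equals the nominal one, as in the balanced case of the last experiment of [18].

### 4.2 The box

**Proposition 4.** *For every $0<\epsilon\le1$, a 3-CNF formula can be mapped in polynomial time to a channel as in Section 4.1, with $\mathcal B=[-1,1]^S$ and $C_0\ge1/\epsilon$, such that the following hold.*

*(a) If the formula is satisfiable, some $\xi\in\mathcal B$ satisfies $C(Q(t\xi))\ge(1+|t|)C_0$ for all $|t|\le1$.*

*(b) Otherwise $C(Q(\xi))\le(1+\epsilon)C_0$ for all $\xi\in\mathcal B$.*

**Proof.** Let $\theta=\epsilon/7$. Step 1 is the usual Hadamard encoding of a projection game, and it makes an average small in case (b). This alone is not enough, because the transmitter can restrict itself to a small fraction of favorable inputs at little cost in rate. Step 2 uses an extractor, as in [20], to leave fewer than $\sqrt R$ favorable indices.

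*Step 1.* Take the game of Fact 2 with soundness $\theta^3$. Identify the labels of $U$ with distinct rows of a Hadamard matrix of constant order $H$. The perturbation consists of blocks $\xi_u\in[-1,1]^H$, one for each $u\in U$. For a label $b$, put $\hat\xi_u(b)=\langle b,\xi_u\rangle/H$. Bessel's inequality gives $\sum_b\hat\xi_u(b)^2\le1$.

For $v\in V$, let $B_v$ consist of the zero form and all linear forms

$$
\xi\mapsto\pm\frac1{\deg v}\sum_{e=(u,v)}\hat\xi_u(b_e),
$$

where the labels $b_e$ are chosen so that $\varphi_e(b_e)$ is the same for all edges $e$ at $v$. These forms have $\ell_1$-norm at most 1, and their number is bounded by a constant. Let $f_v(\xi)\in[0,1]$ be their maximum at $\xi$.

If the formula is satisfiable, let $\xi_u$ be the label of $u$ in a labeling that satisfies all edges. Then $f_v(t\xi)=|t|$ for every $v$.

If it is not satisfiable, we claim that

$$
\frac1{|V|}\sum_vf_v(\xi)\le2\theta\quad\text{for all }\xi\in\mathcal B. \tag{7}
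$$

Fix $\xi$. The list $\Lambda_u=\{b:|\hat\xi_u(b)|>\theta\}$ has at most $\theta^{-2}$ elements. For each $v$ with $f_v(\xi)>0$, choose a maximizing form and label $v$ by the common value $\varphi_e(b_e)$. Call an edge $e=(u,v)$ at such a vertex *listed* if $b_e\in\Lambda_u$. All vertices of $V$ have the same degree, so the left side of (7) is at most $\theta$ plus the fraction of listed edges.

Label each $u$ by a uniformly random element of $\Lambda_u$, and label any remaining vertices arbitrarily. A listed edge is satisfied with probability at least $\theta^2$. By soundness, the fraction of listed edges is at most $\theta$. This proves (7).

*Step 2.* Let $\nu$ be the larger of $\lceil\log_2|V|\rceil$ and a sufficiently large constant. Put $R=2^{4\nu}$, so that $\frac12\log R\ge1/\theta$. Take the map $\mathrm{Ext}$ of Fact 3 with error $\theta$, and let $v(r,j)\in V$ be $\mathrm{Ext}(r,j)$ reduced modulo $|V|$. Define the Minkowski averages

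$$
A_r=\frac1J\sum_{j=1}^JB_{v(r,j)},\qquad\text{for which}\qquad y_r=\frac1J\sum_{j=1}^Jf_{v(r,j)}(\xi).
$$

Since $J=\mathcal O(\nu)$ and the sets $B_v$ have bounded size, the channel can be written down in polynomial time. Claim (a) follows from Step 1 and the lower bound in (6).

For (b), fix $\xi$ and let $X=\{r:y_r>5\theta\}$. A uniform $\nu$-bit string reduces to any given vertex with probability at most $2/|V|$. By (7), the mean of $f_v(\xi)$ under this distribution is at most $4\theta$. If $|X|\ge\sqrt R$, Fact 3 would bound the mean of $y_r$ over $X$ by $5\theta$, a contradiction. So $|X|<\sqrt R$.

We can therefore choose $\pi$ with $\pi_r\ge1/(2R)$ for all $r$ and $\pi_r\ge1/(2\sqrt R)$ on $X$. Then (6) gives

$$
C(Q(\xi))\le\max\Big\{\frac{1+5\theta}2\log(2R),\ \log(2\sqrt R)\Big\}+1\le(1+5\theta)C_0+2\le(1+\epsilon)C_0.\qquad∎
$$

**Proof of Theorem 2.** Choose $\epsilon$ with $1+\Gamma-\beta\epsilon>\alpha(1+\epsilon)$. Since $C_0\ge1/\epsilon$, an algorithm with guarantee $(\alpha,\beta)$ returns at least $(1+\Gamma-\beta\epsilon)C_0/\alpha$ in case (a). It returns at most $(1+\epsilon)C_0$ in case (b), so it decides satisfiability. ∎

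The same instances apply to the minimax regret

$$
\mathrm{Reg}=\min_{p\in\Delta_N}\max_{\xi\in\Gamma\mathcal B}\big[C(Q(\xi))-I(p,Q(\xi))\big].
$$

**Corollary 1.** *For the box, it is NP-hard to approximate $\mathrm{Reg}$ within any constant factor, even with a constant additive error.*

**Proof.** In case (b), the uniform distribution on the inputs $(r,0)$ gives $\mathrm{Reg}\le\epsilon C_0$. In case (a), inequality (1) shows that every $p$ has rate at most $C_0+\log2$ at one of the two points $\pm\Gamma\xi$. Hence $\mathrm{Reg}\ge\Gamma C_0-\log2$. Since $C_0\ge1/\epsilon$ and $\epsilon$ is arbitrary, the claim follows. ∎

### 4.3 General perturbation sets

**Proof of Theorem 1(ii).** Suppose a quasi-polynomial algorithm has guarantee $(\alpha,\beta)$ with $\alpha<1+\Gamma$. Choose an integer $j$ and $\epsilon>0$ such that $\eta=2^{-1/j}$ satisfies

$$
1+(\eta-2\epsilon)\Gamma-\beta\epsilon>\alpha(1+\epsilon). \tag{8}
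$$

For some integer $a$, Proposition 4 maps formulas of length $\ell\ge2$ to instances with at most $\ell^a$ perturbation coordinates. Adding unused coordinates, we make their number exactly $\ell^a$.

Along a subsequence of dimensions, $\log d(\mathcal B_S)/\log\log S\to\infty$. Lemma 1(a) gives

$$
d_\eta(\mathcal B_S)+1\ge(d(\mathcal B_S)+1)^{1/j}.
$$

Put $\ell=\lfloor d_\eta(\mathcal B_S)^{1/a}\rfloor$. Along the subsequence, $\ell\to\infty$ and $\log S=\ell^{o(1)}$.

Take $\ell^a$ vectors $w_i$ satisfying (3). Replace each by a rational vector within $\|\cdot\|_*$-distance $\epsilon$ of $(1-\epsilon)w_i$. Since the family is well-bounded, $\mathrm{poly}(S)$ bits suffice. The resulting matrix $T$ satisfies (2) with $\eta-2\epsilon$ in place of $\eta$.

Given a formula of length $\ell$, take its channel from Proposition 4 and form the instance $\xi\mapsto Q(T\xi)$ on $\mathcal B_S$. It satisfies Assumption 1 and has length $\mathrm{poly}(S)$. Its best-case capacity is at least $(1+(\eta-2\epsilon)\Gamma)C_0$ if the formula is satisfiable, and at most $(1+\epsilon)C_0$ otherwise. By (8), the algorithm separates the two cases.

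The matrix $T$ does not depend on the formula, so it can be built into a circuit. For infinitely many $\ell$ we obtain circuits for 3SAT of size $\exp((\log S)^{\mathcal O(1)})=\exp(\ell^{o(1)})$. This contradicts (H). ∎

## 5 Summary

Under (H), the cube dimension determines how well the best-case capacity can be approximated in quasi-polynomial time over any tractable family of symmetric sets. Either there is an approximation scheme with an arbitrarily small additive error, or the nominal capacity already attains the best possible factor. The Euclidean ball is of the first kind and the box of the second.

The enumeration algorithm establishes these thresholds, but it is too expensive for large instances at high accuracy. We leave open the classification of nonsymmetric sets and the existence of a purely multiplicative scheme for the ball.

## Appendix A. Proofs

### A.1 Lemma 1

(a) This is the blocking argument of James [12]. Take any $(d_\eta+1)(d_{\eta'}+1)$ vectors of norm at most 1, and split them into $d_{\eta'}+1$ blocks of size $d_\eta+1$. Each block violates (3). It therefore has a combination of norm less than $\eta$ whose coefficients have $\ell_1$-norm 1.

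Divide these combinations by $\eta$. The resulting $d_{\eta'}+1$ vectors have norm at most 1, so they violate (3) for $\eta'$. Since the blocks are disjoint, we obtain a combination of the original vectors with coefficients of $\ell_1$-norm 1 and with norm less than $\eta\eta'$. Thus no system of this size or larger satisfies (3) for $\eta\eta'$.

(b) Suppose $\rho_k>\delta$. By Fact 1, $d_{c_0\delta}\ge c_0\delta^2k$. Put $j=\lceil\log_2(1/(c_0\delta))\rceil$. Part (a) gives $d_{c_0\delta}\le d_{2^{-j}}<(d(\mathcal B)+1)^j$. Since $1/(c_0\delta^2)\le4^j$ and $d(\mathcal B)+1\ge2$, we get $k<(d(\mathcal B)+1)^{3j}$. Finally, $j=\mathcal O(\log(1/\delta))$. ∎

### A.2 Proposition 2

Take a graph with $M$ vertices, $S\ge1$ edges and independence number $\omega$. Let edge $s$ give the load $(1+\xi_s)/2$ to one endpoint and $(1-\xi_s)/2$ to the other. Let $x_m$ be the total load of vertex $m$, and set

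$$
Q_{1m}=\frac{x_m}S,\qquad Q_{2m}=(1-\tau)\frac{x_m}S+\frac\tau M,\qquad \tau=\frac1{M^2S}.
$$

By convexity it suffices to consider $\xi\in\{\pm1\}^S$. The loads are then integers, and $Z=\{m:x_m=0\}$ is an independent set. Every independent set is contained in $Z$ for some such $\xi$.

An output in $Z$ identifies the input. The uniform input distribution therefore gives $C(Q(\xi))\ge\tau|Z|\log2/(2M)$.

Conversely, let $q$ be the average of the two rows. Bounding relative entropy by the $\chi^2$-divergence, and using $q_m\ge1/(2S)$ outside $Z$, we get

$$
C(Q(\xi))\le\sum_m\frac{(Q_{1m}-Q_{2m})^2}{4q_m}\le\frac{\tau|Z|}{2M}+\frac{MS\tau^2}2=\frac{\tau(|Z|+1)}{2M}.
$$

So $2M\overline C/\tau$ lies between $\omega\log2$ and $\omega+1$. The claim follows because $\omega$ is NP-hard to approximate within $M^{1-\epsilon}$ for every $\epsilon>0$ [20]. ∎

### A.3 Theorem 3(ii)

Take an instance of Gap-3SAT$(\gamma,\Delta)$ with $m$ clauses (see Appendix B). Let variable $x$ occur in $\Delta_x\in[1,\Delta]$ clauses. Put $P=\sum_x\Delta_x^2$, so that $m\le P\le3\Delta m$.

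*The channel.* The coordinates of $\xi$ are the pairs $(x,b)$ with $b\in\{0,1\}$. For a clause $j$ and a satisfying assignment $\sigma_j$ of its variables, let $e(j,\sigma_j)$ be the indicator vector of the pairs $(x,\sigma_j(x))$. For $R\le m$, split the clauses into $R$ nonempty groups $G_r$ of size at most $2m/R$. Such grouping is standard under Gap-ETH; see [14]. Let $A_r$ consist of $0$ and all vectors

$$
\pm\lambda\sum_{j\in G_r}e(j,\sigma_j),\qquad\text{where }\lambda=1\big/\big\lceil\sqrt{96\Delta m/R}\,\big\rceil.
$$

For $\|\xi\|_2\le1$, put $s_x=\max_b|\xi_{x,b}|$. Then $\sum_xs_x^2\le1$, and the Cauchy–Schwarz inequality gives

$$
\sum_ry_r^2\le\lambda^2\,\frac{6m}R\sum_x\Delta_xs_x^2\le\frac1{16}. \tag{9}
$$

In particular, all elements of $A_r$ have norm at most $1/4$, and Section 4.1 defines a channel. It has length at most $m^{\mathcal O(1)}7^{2m/R}$.

*The value of $\bar y$.* The vectors $e(j,\sigma_j)$ are nonnegative, so

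$$
\max_{\xi\in\Gamma\mathcal B}\bar y=\frac{\Gamma\lambda}R\max_{(\sigma_j)}\Big\|\sum_je(j,\sigma_j)\Big\|_2.
$$

If $t_{xb}$ of the assignments $\sigma_j$ give $x$ the value $b$, the squared norm on the right equals $P-2\sum_xt_{x0}t_{x1}$. For a satisfiable formula, the maximum of $\bar y$ is therefore

$$
\mu=\frac{\Gamma\lambda\sqrt P}R\ge\frac{\Gamma}{20\sqrt{\Delta R}},
$$

and (6) gives $\overline C\ge(1+\mu)C_0$.

Now suppose that every assignment violates at least $\gamma m$ clauses. Then at least $\gamma m/\Delta$ variables receive both values. Indeed, giving every other variable its unique value satisfies all clauses that avoid these variables. The squared norm is thus at most $(1-2\kappa)P$, where $\kappa=\gamma/(3\Delta^2)$. Hence $\bar y\le(1-\kappa)\mu$ on $\Gamma\mathcal B$.

*An upper bound on the capacity.* Let $R\ge55$, so that $C_0\ge2$. Define $z\ge0$ by $e^z=\frac1R\sum_rR^{y_r}$, and take $\pi_r=R^{y_r-1}e^{-z}$ in (6). The $r$-th term there equals

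$$
C_0+\frac z2+\frac{y_rz}2-(C_0-1)y_r^2\le C_0+\frac z2+\frac{z^2}{16}.
$$

The power series of $R^y-1-y\log R$ has nonnegative coefficients and starts at $y^2$. For $0\le y\le1/4$ this expression is therefore at most $16y^2R^{1/4}$. By (9),

$$
z\le e^z-1\le\bar y\log R+R^{-3/4}\le2R^{-3/8}.
$$

The last step uses $\bar y\le1/(4\sqrt R)$ and $\log R\le4R^{1/8}$. It follows that

$$
C(Q(\xi))\le(1+\bar y)C_0+R^{-3/4}.
$$

Once $R$ exceeds a constant depending on $\gamma$, $\Delta$ and $\Gamma$, the unsatisfiable case thus has $\overline C\le(1+\mu-\kappa\mu/2)C_0$.

*Conclusion.* An algorithm with guarantee $(1+\epsilon,\epsilon)$ errs by at most $\epsilon(\overline C+1)$, which is at most $4\epsilon C_0$ by Proposition 1. It separates the two cases whenever $\epsilon<\kappa\Gamma/(160\sqrt{\Delta R})$, so we may take $\epsilon=\Theta(R^{-1/2})$.

With $R=m$, the reduction is polynomial and $1/\epsilon=\mathcal O(\sqrt m)$. This proves the first claim. For the second, fix $c>0$. An algorithm running in time $F(\epsilon)\mathcal L^{o(1/\epsilon^2)}$, applied with a sufficiently large constant $R$, would solve Gap-3SAT$(\gamma,\Delta)$ in time $\mathcal O(2^{cm})$. This contradicts Gap-ETH. ∎

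## Appendix B. Results and hypotheses from the literature

**Fact 1** (Elton [10], in the sharp form of Mendelson and Vershynin [16, Theorem 3]). *There is an absolute constant $c_0\in(0,1]$ with the following property. Suppose $w_1,\dots,w_k$ lie in the unit ball of a real normed space and $\mathbb E\|\sum_i\sigma_iw_i\|\ge\delta k$. Then some index set $X$ with $|X|\ge c_0\delta^2k$ satisfies $\|\sum_{i\in X}c_iw_i\|\ge c_0\delta\sum_{i\in X}|c_i|$ for all real $c_i$.*

A *projection game* consists of a bipartite graph on $U\cup V$, label sets $\Sigma_U$ and $\Sigma_V$, and a map $\varphi_e:\Sigma_U\to\Sigma_V$ for each edge. A labeling satisfies $e=(u,v)$ if $\varphi_e$ sends the label of $u$ to the label of $v$.

**Fact 2** (the PCP theorem with parallel repetition [19], in the regular form of [11]). *For every $\delta>0$, a 3-CNF formula can be mapped in polynomial time to a projection game in which all vertices of $V$ have the same degree. This degree and the sizes of the label sets are bounded in terms of $\delta$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $\delta$ of them.*

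**Fact 3** (Zuckerman [20], specialized to entropy rate $1/2$). *For every $\theta>0$ and all large $\nu$ there is a polynomial-time computable map*

$$
\mathrm{Ext}:\{0,1\}^{4\nu}\times\{1,\dots,J\}\to\{0,1\}^{\nu},\qquad J=\mathcal O_\theta(\nu),
$$

*with the following property. If $X\subseteq\{0,1\}^{4\nu}$ has at least $2^{2\nu}$ elements and $(r,j)$ is uniform on $X\times\{1,\dots,J\}$, then $\mathrm{Ext}(r,j)$ is within total variation distance $\theta$ of uniform.*

The input of *Gap-3SAT$(\gamma,\Delta)$* is a 3-CNF formula with $m$ clauses in which each variable occurs in at most $\Delta$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma m$ clauses. It is NP-hard for $\Delta=5$ and some $\gamma>0$ [11].

**Gap-ETH** [9, 15] is the hypothesis that, for some constants $\gamma,c>0$ and $\Delta$, this problem cannot be solved in time $\mathcal O(2^{cm})$. The bound on occurrences entails no loss of generality; see [14].
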